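# A Short Proof of Convergence for AnyBoost

Claude

*Autonomous unpublished manuscript*

Mason, Baxter, Bartlett and Frean showed that many voting methods are instances of one gradient descent algorithm, AnyBoost. Their main theorem says that, for a convex cost with a Lipschitz gradient, every accumulation point of AnyBoost minimizes the cost over all linear combinations of base hypotheses.

This note proves that theorem by applying one fact three times: a convex function lies above its tangents. The proof needs no integral, no quadratic upper bound and no optimality condition at the limit. A few more lines show that the cost tends to its infimum even when there is no accumulation point.

The same argument covers the companion theorems on nonconvex costs and convex combinations. An example shows that a norm bound on the base hypotheses, used tacitly in the original proof, cannot be dropped.

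## 1 Introduction

The convergence theory of Mason et al. (2000) centres on their Theorem 12.5. Its proof has four stages:

1. Integrate the gradient to get a quadratic upper bound on the cost (their Lemma 12.4).
2. Optimize this bound to show that the slopes in the chosen directions tend to zero (their Theorem 12.3).
3. Pass to the limit in the gradient, placing it in the orthogonal complement of the base class.
4. Show that this orthogonality implies optimality (their Lemma 12.6).

The proof given here also shows first that the slopes vanish, but it needs neither lemma. Tangents at the middle and the end of a step show that the cost falls. A tangent at the start shows that no fixed displacement can lower the cost by much. That last statement compares values of the cost, so it passes directly to the limit and is the conclusion.

Section 2 fixes notation. Section 3 proves all four convergence theorems of Mason et al., and removes the need for an accumulation point. Section 4 shows why the norm bound is required.

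Several authors have proved convergence of the cost itself for closely related algorithms. Table 1 lists what their proofs need beyond a one-step estimate and convexity. Some of these results go further in other directions, such as rates or Banach spaces.

| Result | Setting | Further argument |
|---|---|---|
| Zhang and Yu (2005), Theorem 4.1 | Greedy minimization with restricted steps | Unroll a recurrence and split the resulting sum |
| Temlyakov (2012), Theorem 5.1 | Bounded level set | Two cases, a divergent-series lemma, weak* compactness |
| Biau and Cadre (2017), Theorem 3.1 | Unit norms, steps forced to be nonincreasing | A subsequence and Kronecker's lemma |
| Theorem 3 below | The original AnyBoost steps | Stop at the first small slope |

**Table 1** Proofs that the cost tends to its infimum.

Locatello et al. (2018) and Chapelle et al. (2026) work with bounded or compact level sets. Dudík et al. (2022) study descent methods in $\mathbb R^n$ whose minimizers may lie at infinity.

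Most ingredients below have precedents. Considering the part of a step on which half the initial slope survives is a classical line-search device (see Ortega and Rheinboldt, 1970, Chapter 14). Inequality (6) is essentially Lemma 3.1 of Temlyakov (2012), and Zhang and Yu (2005) also measure competitors by their $\ell_1$ norm. Looking for rounds where the slope times the accumulated weight is small goes back to Jones (1987). The contribution here is the shorter route through these ideas, in particular the restart argument in Theorem 3, which I have not seen in this form.

## 2 Optimizing a cost functional

Let $\mathcal F$ be a nonempty subset of a real inner product space, and let $\operatorname{lin}(\mathcal F)$ be its linear span. Throughout, the cost $C\colon\operatorname{lin}(\mathcal F)\to\mathbb R$ is bounded below and differentiable, and for some $L>0$,

$$\|\nabla C(F)-\nabla C(G)\|\le L\|F-G\|\qquad\text{for all }F,G\in\operatorname{lin}(\mathcal F). \tag{1}$$

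If $C$ is convex, then $C(F+H)-C(F)\ge (C(F+uH)-C(F))/u$ for $0<u\le1$. Letting $u\to0$ gives the *tangent inequality*

$$C(F+H)\ge C(F)+\langle\nabla C(F),H\rangle. \tag{2}$$

For $H\in\operatorname{lin}(\mathcal F)$, let $\|H\|_1$ be the infimum of $\sum_i|a_i|$ over finite representations $H=\sum_i a_ih_i$ with $h_i\in\mathcal F$. It is finite and satisfies the triangle inequality.

### 2.1 AnyBoost

With the step-size (12.9) of Mason et al., the algorithm is as follows.

> **Algorithm 1: AnyBoost**
>
> Start from $F_0:=0$. For $t=0,1,2,\dots$:
>
> 1. Obtain $f_{t+1}\in\mathcal F$ from the weak learner, and put $\gamma_t:=-\langle\nabla C(F_t),f_{t+1}\rangle$.
> 2. If $\gamma_t\le0$, halt.
> 3. Put $F_{t+1}:=F_t+w_{t+1}f_{t+1}$, where $w_{t+1}:=\gamma_t/(L\|f_{t+1}\|^2)$.

Call $\gamma_t$ the *edge*. The weak learner is *exact* if it always maximizes the edge over $\mathcal F$.

The returned hypotheses are assumed to satisfy $\|f_t\|\le B$ for some constant $B$. For $\pm1$-valued classifiers this holds with $B=1$, under both the empirical and the population inner product. Mason et al. do not state this assumption, but they use it in the line after their (12.10). Their Theorems 12.3 and 12.5 are false without it (Section 4).

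### 2.2 AnyBoost.$L_1$

This variant stays in $\operatorname{co}(\mathcal F)$, the convex hull of $\mathcal F\cup\{0\}$. Its direction is $d_t:=f_{t+1}-F_t$ and its edge is $\gamma_t:=-\langle\nabla C(F_t),d_t\rangle$. It halts if $\gamma_t\le0$, and otherwise sets

$$F_{t+1}:=F_t+\alpha_td_t,\qquad \alpha_t:=\min\left\{1,\frac{\gamma_t}{L\|d_t\|^2}\right\}. \tag{3}$$

The proof in Mason et al. analyses the update $(F_t+wf_{t+1})/(1+w)$ with $w=\gamma_t/(L\|d_t\|^2-\gamma_t)$. This equals (3) whenever $w$ is a positive number, as that proof assumes. The cap at $1$ handles the remaining rounds, in which $w$ is negative or undefined.

## 3 Convergence results

### 3.1 Convergence of AnyBoost

The first result is Theorem 12.3 of Mason et al. It holds for any weak learner and does not require convexity.

**Theorem 1**
*Either AnyBoost halts, or $C(F_t)$ decreases to a finite limit and $\gamma_t\to0$.*

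**Proof** Take a round that does not halt, and abbreviate $f_{t+1},w_{t+1},\gamma_t$ to $f,w,\gamma$. Let $\varphi(u):=C(F_t+uwf)$ for $0\le u\le1$. By (1), Cauchy–Schwarz and $Lw\|f\|^2\le\gamma$,

$$\varphi'(u)\le-w\gamma+uLw^2\|f\|^2\le-(1-u)w\gamma. \tag{4}$$

For convex $C$, the tangents at $u=\frac12$ and $u=1$ therefore give

$$\varphi(0)\ge\varphi(\tfrac12)+\tfrac14w\gamma\qquad\text{and}\qquad\varphi(\tfrac12)\ge\varphi(1).$$

For nonconvex $C$, the same two inequalities follow from (4) by the mean value theorem on $[0,\frac12]$ and $[\frac12,1]$. Hence

$$C(F_t)-C(F_{t+1})\ge\frac{w_{t+1}\gamma_t}{4}\ge\frac{\gamma_t^2}{4LB^2}. \tag{5}$$

If the algorithm never halts, the costs decrease and are bounded below. They converge, so the left side of (5) tends to zero. ∎

The next result is the main theorem, Theorem 12.5 of Mason et al. As in that paper, a run that halts is continued as a constant sequence, with zero steps.

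**Theorem 2**
*Let $C$ be convex, let $\mathcal F=-\mathcal F$, and let the weak learner be exact. Then*

$$\lim_{t\to\infty}\ \sup_{f\in\mathcal F}-\langle\nabla C(F_t),f\rangle=0,$$

*and every accumulation point $F$ of $(F_t)$ in the domain of $C$ satisfies $C(F)=\inf_{G\in\operatorname{lin}(\mathcal F)}C(G)$.*

**Proof** The supremum is $\gamma_t$, and by symmetry $|\langle\nabla C(F_t),f\rangle|\le\gamma_t$ for all $f\in\mathcal F$. In particular, a run can halt only with $\gamma_t=0$, so Theorem 1 gives $\gamma_t\to0$ in every case. The tangent at $F_t$ gives

$$C(F_t+H)\ge C(F_t)-\gamma_t\|H\|_1\qquad\text{for all }H\in\operatorname{lin}(\mathcal F). \tag{6}$$

Fix $H$ and let $F_t\to F$ along a subsequence. Since $C$ is continuous, $C(F+H)\ge C(F)$. ∎

Accumulation points need not exist. For example, the logistic cost has no minimizer when some combination separates the training data. Inequalities (5) and (6) settle this case too, because while the edge is large, every unit of weight is paid for by a fall in cost.

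**Theorem 3**
*Under the hypotheses of Theorem 2, $C(F_t)\to\inf_{G\in\operatorname{lin}(\mathcal F)}C(G)$.*

**Proof** Let $C^*$ be the limit of the nonincreasing sequence $C(F_t)$. Fix $G\in\operatorname{lin}(\mathcal F)$, a round $s$ and $\epsilon>0$. Since the edges tend to zero, there is a first round $t\ge s$ with $\gamma_t\le\epsilon$. The edges in rounds $s,\dots,t-1$ exceed $\epsilon$, so (5) gives

$$\epsilon\|F_t-F_s\|_1\le\sum_{r=s}^{t-1}w_{r+1}\gamma_r\le4\,(C(F_s)-C^*).$$

Now (6) with $H=G-F_t$ yields

$$C^*-C(G)\le\epsilon\|G-F_t\|_1\le\epsilon\|G-F_s\|_1+4\,(C(F_s)-C^*).$$

The two ends do not involve $t$. Letting $\epsilon\to0$ and then $s\to\infty$ gives $C^*\le C(G)$. ∎

If $C$ is defined and continuous on the closure of $\operatorname{lin}(\mathcal F)$, Theorem 3 also shows that accumulation points in that closure attain the infimum.

### 3.2 Convergence of AnyBoost.$L_1$

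The last two results are Theorems 12.7 and 12.8 of Mason et al., for the update (3).

**Theorem 4**
*Either AnyBoost.$L_1$ halts, or $C(F_t)$ decreases to a finite limit and $\gamma_t\to0$.*

**Proof** Since $L\alpha_t\|d_t\|^2\le\gamma_t$, inequality (4) and the first inequality in (5) hold with $d_t,\alpha_t$ in place of $f,w$. By induction $\|F_t\|\le B$, so $\|d_t\|\le2B$. Thus

$$C(F_t)-C(F_{t+1})\ge\frac{\alpha_t\gamma_t}{4}\ge\frac14\min\left\{\gamma_t,\frac{\gamma_t^2}{4LB^2}\right\}.$$

If the algorithm never halts, the left side tends to zero as before. ∎

For convex costs the edge bounds the excess cost directly. This is the standard gap bound for the Frank–Wolfe method (Frank and Wolfe, 1956; Jaggi, 2013).

**Theorem 5**
*Let $C$ be convex, let $\mathcal F=-\mathcal F$, and let the weak learner be exact. Then AnyBoost.$L_1$ satisfies*

$$\sup_{f\in\mathcal F}-\langle\nabla C(F_t),f-F_t\rangle\to0\qquad\text{and}\qquad C(F_t)\to\inf_{G\in\operatorname{co}(\mathcal F)}C(G).$$

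*In particular, the cost at any accumulation point equals this infimum.*

**Proof** The supremum is $\gamma_t$. By symmetry, every $G\in\operatorname{co}(\mathcal F)$ is a convex combination of members of $\mathcal F$, so $-\langle\nabla C(F_t),G-F_t\rangle\le\gamma_t$. Taking $G=F_t$ shows that $\gamma_t\ge0$, and then Theorem 4 gives $\gamma_t\to0$ whether or not the run halts. By (2), $C(G)\ge C(F_t)-\gamma_t$ for all $G\in\operatorname{co}(\mathcal F)$. This proves the second limit, and continuity of $C$ gives the last claim. ∎

## 4 The need for a norm bound

The following example meets every printed hypothesis of Theorems 12.3 and 12.5 of Mason et al. In $\mathbb R^2$, take

$$C(x,y)=\tfrac12(1-x)^2,\qquad L=1,\qquad\mathcal F=\{\pm(1,2^n):n\ge1\}.$$

At a point with $x<1$, every $(1,2^n)$ has the maximal edge $1-x$. An exact weak learner may therefore return $f_t=(1,2^t)$. Writing $F_t=(x_t,y_t)$, we get $w_t=(1-x_{t-1})/(1+4^t)$, and by induction $0<w_t<4^{-t}$ and $0\le x_t<\frac13$.

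The series $\sum_t w_tf_t$ converges, so $F_t$ has a limit in $\operatorname{lin}(\mathcal F)=\mathbb R^2$. Yet every edge exceeds $\frac23$, and the cost at the limit is at least $\frac29$, while the infimum is $0$.

## 5 Conclusions

The convergence of AnyBoost rests on two inequalities. By (5), a large edge forces the cost to fall. By (6), a small edge means that no fixed displacement helps much. For a convex cost both come from tangents, and together they give the main theorem of Mason et al. without its two supporting lemmas. Applied up to the first round with a small edge, they also give convergence of the cost with the original step-sizes, with no assumption of a minimizer or a bounded level set.

## References

G. Biau and B. Cadre (2017). Optimization by gradient boosting. arXiv:1707.05023.

R. Chapelle, N. Vayatis, B. Falissard and M. Sedki (2026). Parallel gradient boosting for flexible estimation of conditional distributions. arXiv:2607.13550.

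M. Dudík, R. E. Schapire and M. Telgarsky (2022). Astral space: convex analysis at infinity. arXiv:2205.03260.

M. Frank and P. Wolfe (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3, 95–110.

M. Jaggi (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *Proceedings of ICML*.

L. K. Jones (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. *Annals of Statistics* 15, 880–882.

F. Locatello, A. Raj, S. P. Karimireddy, G. Rätsch, B. Schölkopf, S. U. Stich and M. Jaggi (2018). On matching pursuit and coordinate descent. *Proceedings of ICML*. arXiv:1803.09539.

L. Mason, J. Baxter, P. L. Bartlett and M. Frean (2000). Functional gradient techniques for combining hypotheses. In *Advances in Large Margin Classifiers*, Chapter 12. MIT Press.

J. M. Ortega and W. C. Rheinboldt (1970). *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press.

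V. N. Temlyakov (2012). Greedy expansions in convex optimization. arXiv:1206.0393.

T. Zhang and B. Yu (2005). Boosting with early stopping: convergence and consistency. *Annals of Statistics* 33, 1538–1579.
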